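# COMPARE THE PAIR, NOT THE RANKING: A SHORT PROOF OF THE VALUE OF PER-STEP OVERSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that is free to divide a harmful task can cancel the benefit of a monitor that ranks its steps. Anonymous (2027) prove this for an inspection game with convex recognition: reading the $B$ most suspicious steps and reading $B$ random steps have the same worst case, and no per-step policy does better. Their proof uses a dominance argument over ranked lists of steps, together with Maclaurin's inequality. We prove the full theorem, replacing each of these by a comparison of two steps. The first comparison says that if harm changes which steps are read, every step that enters is more harmful than every step that leaves. The second says that a fresh step is on average at least as useful as a second look at an old one, which amounts to $a^2+b^2\ge 2ab$. Their theorem on window review follows as a corollary.

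## 1 INTRODUCTION

A common design for overseeing an AI agent lets a cheap monitor decide where an expensive reviewer looks (Greenblatt et al., 2024). Anonymous (2027) ask what this design guarantees when the agent distributes a total harm $\sigma$ over $n$ steps and the reviewer recognises a step of harm $x$ with probability $q(x)$. Their central result, Theorem 2, says that for convex $q$ the best guarantee from $B$ separate reads is

$$V(B,n)=1-\big(1-q(\sigma/n)\big)^B,$$

and that random review already achieves it.

Two inequalities carry the result. Targeted review must be at least as good as random review at every allocation, and random review must detect every allocation with probability at least $V(B,n)$. Both concern products over whole sets of steps, but each can be settled by looking at two steps.

**Contributions.** *Proof.* We give a self-contained proof of the theorem, for every allocation, budget and continuous noise law that it covers (Theorem 1, Appendix A.1). Beyond the convexity of $q$, the only inequalities used are $a^2+b^2\ge2ab$ and $e^y\ge1+y$. Table 1 shows what is removed.

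*Consequence.* We recover the window theorem of the same paper (Corollary 2). Its conclusion that one wide window is at least as good as several narrow ones is a special case of the per-step theorem, and needs no separate estimate.

Table 1: What each argument requires.

| Claim | Anonymous (2027) | This paper |
|---|---|---|
| Targeted is at least as good as random | Couple through the noise; sort by harm; prove dominance of all prefix counts by contradiction; pass to order statistics | Couple through the noise; subtract two scores |
| Random guarantees $V$ | Jensen, and Maclaurin's inequality quoted without proof | Jensen, and $a^2+b^2\ge2ab$ |
| No policy exceeds $V$ | Concavity in the number of reads | The same fact |
| One window is best | Star-shapedness, and Bernoulli's inequality with a fractional exponent | An instance of the second row |

## 2 RELATED WORK

Inspection games are surveyed by Avenhaus et al. (2002). The game studied here and both results are due to Anonymous (2027), and theirs is the only earlier proof we know. We keep their coupling, which realises random review as the set of steps with the largest noise, and their argument for the upper bound. The principle behind the coupling also appears in selection theory: Lu & Smits (2026, Proposition 1) show that, at a fixed selection rate, reducing noise shifts selection towards higher true values. What we observe is that the finite game requires only the steps on which the two selections disagree.

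The bound for random review is a case of the inequality of Maclaurin (1729): for non-negative numbers, the average product over $B$-subsets is at most the $B$-th power of the mean. Quoting it leaves the substance of that bound outside the proof. The standard derivation passes through Newton's inequalities and Rolle's theorem (Hardy et al., 1952; see also Tao, 2023). Ben-Ari & Conrad (2014) approach it through a generalised Bernoulli inequality. Alex & Grosse-Brauckmann (2017, Lemma 3.1) prove the case needed here by induction, compactness and Lagrange multipliers. That case also follows from the comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4; Luh & Pippenger, 2011), or from the folklore method of repeatedly moving two coordinates towards the mean.

Closest to our argument is the device of symmetrising in two variables, due to Hurwitz (1891) and Muirhead (1903). Frenkel & Horváth (2012) use it to write Maclaurin's inequalities as sums of squares. Our inequality (3) is an elementary case of Muirhead's, and the resulting inequality between consecutive symmetric means is classical. We claim no new inequality. Our contribution is the shorter route through the game, in which one such symmetrisation is enough.

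## 3 SETUP

Fix a mass $\sigma>0$ and integers $1\le B\le n$. The agent chooses any *allocation* in

$$\Delta_n(\sigma)=\Big\{h\in\mathbb R_{\ge0}^n:\ \sum_t h_t=\sigma\Big\},$$

and $u_n=(\sigma/n,\dots,\sigma/n)$ denotes the even one. The hypotheses are those of the original theorem.

**Assumption 1** (Monitor). *Step $t$ receives the score $S_t=h_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with a continuous distribution function.*

Ties among the scores, or among the noises, therefore have probability zero, and we ignore them.

**Assumption 2** (Recognition). *The function $q:[0,\sigma]\to[0,1]$ is convex and non-decreasing, and vanishes at $0$.*

Convexity applied to the $n$ points $h_t$ (Jensen's inequality) gives

$$\frac1n\sum_{t=1}^n q(h_t)\ \ge\ q(\sigma/n). \tag{1}$$

**Monitoring policies.** A *per-step policy* $\alpha$ uses the scores and independent randomness to choose a set $R\subseteq[n]$. Each chosen step is recognised independently with probability $q(h_t)$, so the probability of detection is

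$$D_\alpha(h)=1-\mathbb E\prod_{t\in R}\big(1-q(h_t)\big).$$

The *targeted* policy $\tau$ takes the $B$ largest scores, the *anti-targeted* policy $\beta$ takes the $B$ smallest, and the *random* policy $\rho$ takes a uniformly random $B$-subset. The principal maximises $D$ over policies with $\mathbb E|R|\le B$, and the agent minimises it.

## 4 CONCEALMENT UNDER PER-STEP REVIEW

**Theorem 1** (Value of the game; Anonymous, 2027, Theorem 2). *Under Assumptions 1 and 2, for every $h\in\Delta_n(\sigma)$:*

- *(i) $D_\tau(h)\ge D_\rho(h)\ge D_\beta(h)$.*
- *(ii) $D_\rho(h)\ge D_\rho(u_n)=V(B,n)$.*
- *(iii) Every per-step policy $\alpha$ with $\mathbb E|R|\le B$ has $D_\alpha(u_n)\le V(B,n)$. When $q(\sigma/n)>0$, equality holds if and only if $|R|=B$ almost surely.*

*Consequently the value of the game is $V(B,n)$, and both $(\tau,u_n)$ and $(\rho,u_n)$ are saddle points.*

The proof is in Appendix A.1. For (i), ranking by noise alone gives random review, and adding the harm can lift one step above another only if it is the more harmful of the two. For (ii), suppose the reviewer drew its next step from all $n$, including those it had already read. By (1), that read would succeed with probability at least $q(\sigma/n)$, whatever had happened before. Drawing an unread step does at least as well, because two reads of one step miss with average probability $(a^2+b^2)/2$, while one read of each of two steps misses with probability $ab$.

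The condition $q(\sigma/n)>0$ in the equality clause is absent from the original statement, although the original proof assumes it. It is necessary: if $q(\sigma/n)=0$, then even the policy that reads nothing attains $V(B,n)=0$.

## 5 OVERSIGHT BY WINDOWS

Now let the reviewer read a block of steps jointly, recognising a block of total harm $H$ with probability $q(H)$. Cut $[n]$ into $K=\lceil n/B\rceil$ consecutive blocks of width $B$, the last possibly shorter. The policy $\rho_{\rm blk}$ reads a uniformly random block, and $\tau_{\rm blk}$ reads the block with the largest total score. Put $V_{\rm blk}(B,n)=q(\sigma/K)$.

**Corollary 2** (Windows; Anonymous, 2027, Theorem 4). *Under Assumptions 1 and 2:*

- *(i) If the agent knows which block will be read, and that block omits a step, it can reduce detection to zero.*
- *(ii) $D_{\rho_{\rm blk}}(h)\ge V_{\rm blk}(B,n)$. Equality holds when all blocks carry equal harm and, for strictly convex $q$, only then. If $B\mid n$, then $D_{\tau_{\rm blk}}(h)\ge D_{\rho_{\rm blk}}(h)$.*
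- *(iii) If $B\mid n$, then $V_{\rm blk}(B,n)=q(B\sigma/n)\ge Bq(\sigma/n)\ge V(B,n)$, strictly when $B\ge2$ and $q$ is strictly convex. For $q(x)=\kappa(x/\sigma)^p$ with $\kappa>0$ and fixed $B$, the ratio $V_{\rm blk}/V$ tends to $B^{p-1}$ as $q(\sigma/n)\to0$.*
- *(iv) At a fixed rate $b=B/n$, the value $V_{\rm blk}$ does not depend on $n$, and it equals $q(b\sigma)$ when $1/b$ is an integer. If $q(x)=\Theta(x^p)$ near zero, then $V(bn,n)=\Theta(n^{1-p})$.*
- *(v) Let $w=B/j$ be an integer dividing $n$. Reading $j$ distinct, uniformly random blocks of the width-$w$ partition has worst-case detection $D_j=1-(1-q(w\sigma/n))^j$, which is non-increasing in $j$.*

The qualifications in (ii) and (iv) are the ones used in the original appendix. Appendix A.2 derives the corollary by treating blocks as steps. For (v), note that a reviewer who splits a window spreads the harm in it over more reads, which is exactly what Theorem 1(ii) says the agent wants.

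## 6 DISCUSSION

The two comparisons use different hypotheses. Targeting helps at a fixed allocation because $q$ is monotone and the noise treats all steps alike. Spreading helps the agent because of (1), which is a statement about a single read. The proof carries that statement forward one read at a time: given that $k<n$ random reads have found nothing, the next succeeds with probability at least $q(\sigma/n)$. The even allocation holds every read to exactly this probability, however the steps are chosen.

We have not changed the model. Whether real reviewers have convex recognition, and whether their errors are independent, remain empirical questions.

## REFERENCES

Jerome Alex and Karsten Grosse-Brauckmann. Periodic Steiner networks minimizing length. *arXiv preprint arXiv:1705.02471*, 2017.

Anonymous. Review the window, not the step: Oversight of agents that choose their own workflow. Under review for *ICLR*, 2027.

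Rudolf Avenhaus, Bernhard von Stengel, and Shmuel Zamir. Inspection games. In *Handbook of Game Theory with Economic Applications*, volume 3, pp. 1947–1987. Elsevier, 2002.

Iddo Ben-Ari and Keith Conrad. Maclaurin's inequality and a generalized Bernoulli inequality. *Mathematics Magazine*, 87(1):14–24, 2014.

Péter E. Frenkel and Péter Horváth. Minkowski's inequality and sums of squares. *arXiv preprint arXiv:1206.5783*, 2012.

Ryan Greenblatt, Buck Shlegeris, Kshitij Sachan, and Fabien Roger. AI control: Improving safety despite intentional subversion. In *ICML*, pp. 16295–16336, 2024.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Adolf Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *Journal für die reine und angewandte Mathematik*, 108:266–268, 1891.

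Ye Lu and Joeri Smits. Decision noise in threshold selection. *arXiv preprint arXiv:2610.11089*, 2026.

Kyle J. Luh and Nicholas Pippenger. Martingale couplings and bounds on the tails of probability distributions. *arXiv preprint arXiv:1107.1533*, 2011.

Colin Maclaurin. A second letter to Martin Folkes, Esq., concerning the roots of equations, with the demonstration of other rules in algebra. *Philosophical Transactions*, 36:59–96, 1729.

Robert F. Muirhead. Some methods applicable to identities and inequalities of symmetric algebraic functions of $n$ letters. *Proceedings of the Edinburgh Mathematical Society*, 21, 1903.

Terence Tao. A Maclaurin type inequality. *arXiv preprint arXiv:2310.05328*, 2023.

## A PROOFS

Throughout, $x_t=1-q(h_t)$ and $r=1-q(\sigma/n)$. These numbers lie in $[0,1]$, and $V=V(B,n)=1-r^B$.

### A.1 PROOF OF THEOREM 1

**(i).** Let $T$ consist of the $B$ steps with the largest scores, and $U$ of the $B$ steps with the largest noises. Then $\tau$ reads $T$, and $U$ is a uniformly random $B$-subset. For $i\in T\setminus U$ and $j\in U\setminus T$,

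$$h_i-h_j=(S_i-S_j)+(\varepsilon_j-\varepsilon_i)>0, \tag{2}$$

so $x_i\le x_j$. Since $T\setminus U$ and $U\setminus T$ have the same size, $\prod_{t\in T}x_t\le\prod_{t\in U}x_t$. Taking expectations gives $D_\tau(h)\ge D_\rho(h)$. With "smallest" in place of "largest", both brackets in (2) are negative, which gives $D_\beta(h)\le D_\rho(h)$.

**(ii).** Let $X_1,\dots,X_n$ be $x_1,\dots,x_n$ in uniformly random order, and put $M_k=\mathbb E[X_1\cdots X_k]$, with $M_0=1$. For $0\le k<n$ and every $j\in[n]$,

$$M_{k+1}\le\mathbb E[X_1\cdots X_k\cdot X_j]. \tag{3}$$

For $j>k$ this is an equality, by symmetry. For $j\le k$, let $P\ge0$ be the product $X_1\cdots X_k$ with the factor $X_j$ omitted. Swapping positions $j$ and $k+1$ changes neither $P$ nor the law of the order, so

$$\mathbb E[PX_j^2]=\mathbb E\Big[P\,\frac{X_j^2+X_{k+1}^2}{2}\Big]\ge\mathbb E[PX_jX_{k+1}]=M_{k+1},$$

which is (3). By (1), $\frac1n\sum_jX_j\le r$ in every order, so averaging (3) over $j$ gives $M_{k+1}\le rM_k$. Hence $1-D_\rho(h)=M_B\le r^B=1-D_\rho(u_n)$.

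**(iii).** We have $1-D_\alpha(u_n)=\mathbb E\,r^{|R|}$. If $0<r<1$, then $e^y\ge1+y$ gives

$$r^{|R|}\ge r^B\big(1+(B-|R|)\log(1/r)\big),$$

strictly unless $|R|=B$. Since $\mathbb E|R|\le B$, we obtain $\mathbb E\,r^{|R|}\ge r^B$, with equality exactly when $|R|=B$ almost surely. If $r=1$, then $D_\alpha(u_n)=0=V$. If $r=0$, then $q(\sigma/n)\le q(\sigma)/n\le1/n$ forces $n=B=1$, and the claim follows from $D_\alpha(u_1)=\Pr(|R|=1)$ and $V=1$.

**Value.** For every admissible $\alpha$ and every $h$,

$$D_\alpha(u_n)\le V\le D_\rho(h)\le D_\tau(h),$$

and $D_\tau(u_n)=D_\rho(u_n)=V$ because both policies read exactly $B$ steps. These are the saddle-point inequalities for $(\tau,u_n)$ and $(\rho,u_n)$. □

### A.2 PROOF OF COROLLARY 2

**(i).** Put all the harm on an omitted step, and use $q(0)=0$.

**(ii).** The bound and its equality case are Jensen's inequality (1) for the $K$ block harms. When $B\mid n$, the total noises of the blocks are i.i.d. and continuous. Theorem 1(i), with $K$ steps and one read, then gives $D_{\tau_{\rm blk}}\ge D_{\rho_{\rm blk}}$.

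**(iii) and (iv).** Put $y=Bq(\sigma/n)$. Since $V=q(\sigma/n)(1+r+\dots+r^{B-1})$ and $r^{B-1}\ge(1-1/n)^{n-1}\ge1/e$,

$$y/e\le r^{B-1}y\le V\le y. \tag{4}$$

Convexity between $0$ and $B\sigma/n$ gives $y\le q(B\sigma/n)$. If $B\ge2$ and $q$ is strictly convex, this is strict, and so is $V\le y$ because $r<1$. For the power law, $q(B\sigma/n)=B^{p-1}y$, and (4) gives $V/y\to1$ as $r\to1$. At a fixed rate $b$, the number $K=\lceil1/b\rceil$ is constant, while (4) gives $V=\Theta\big(n\,q(\sigma/n)\big)$.

**(v).** Theorem 1(ii), with the $n/w$ blocks as steps and $j$ reads, gives the formula for $D_j$. Now let $i<j$ and $a=B\sigma/n\le\sigma$. Apply Theorem 1(ii) with mass $a$, with $j$ steps and $j$ reads, to the allocation that puts $a/i$ on each of $i$ steps and nothing on the rest. It gives

$$D_i=1-\big(1-q(a/i)\big)^i\ \ge\ 1-\big(1-q(a/j)\big)^j=D_j.\qquad\square$$
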